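# Exactly self-generated disorder and a spin glass transition in translation-invariant hardcore models

Claude

*Autonomous unpublished manuscript*

## Abstract

For every $d\ge1$ we construct a translation-invariant system on $\mathbb Z^{d+1}$, with finitely many states per site and hardcore constraints of range one, which generates quenched disorder exactly. Take any finite-state, finite-range spin model on $\mathbb Z^d$ whose couplings are i.i.d. with finitely many values and rational probabilities, such as the $\pm J$ Edwards–Anderson model. Place one copy on each layer and let the couplings be thermal variables of our system. At every temperature the free-energy is then the quenched one, up to a constant entropy. The layers of the translation-invariant Gibbs states are exactly the translation-covariant quenched states. Any finite-state, finite-range system with this universal property needs both a hardcore and an extra dimension.

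Adding hardcore constraints which tie the spins into rods, we obtain a translation-invariant finite-range model on $\mathbb Z^3$ with a spin glass transition at positive temperature. At low temperature it has Edwards–Anderson order within the layers, no magnetic Bragg peaks, and temperature chaos. This phase is of Migdal–Kadanoff type, and we do not claim replica symmetry breaking for it.

## 1 Introduction

The theory of spin glasses rests on models whose couplings are drawn at random and then held fixed [1]. Glass-forming liquids and some frustrated magnets freeze although their Hamiltonians contain nothing random. The usual explanation is that such systems produce their own disorder, and several mean-field models support it [2–4]. Yoshino [5] gave a particularly explicit version. He argued that vectorial spins with $M\to\infty$ components and uniform couplings reproduce the thermodynamics of the standard disordered mean-field models.

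That correspondence has two restrictions. It uses tree-like lattices, and [5] leaves finite dimensions as an open problem. It also holds only in a supercooled sector, because the true equilibrium state may be a crystal.

The second difficulty is a general one. Couplings which take part in the thermal average adapt to the spins and remove the frustration. Morita [6] proposed to cancel this feedback by a potential acting on the couplings. But that potential depends on the model and on the temperature, and in general it cannot be chosen absolutely summable [7].

In this paper we show that one fixed set of local rules removes the feedback for all models and all temperatures at once. We start from a feature of the disordered model of [5]: with a linear potential, its $M$ components are $M$ independent samples of a spin glass. We regard the component index as a lattice direction. We then force the couplings to run through all samples, with exactly the right frequencies, as that index increases. The results are as follows.

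- In **every** configuration allowed by the rules, the layers have the statistics of i.i.d. disorder (Theorem 1).
- For finite-state, finite-range models with finitely many coupling values and rational probabilities, the disorder-free system has the quenched free-energy and the quenched Gibbs states (Theorem 2). No supercooling is involved.
- With finitely many states and finite range, neither the hardcore nor the extra dimension can be removed (Theorem 3).
- A variant on $\mathbb Z^3$, with further hardcore constraints, has a spin glass transition (Theorem 4).

The models are designed for this purpose and are not meant to describe a material. The hardcore freezes the couplings at all temperatures, the auxiliary variables carry almost periodic order, and spins in different layers do not interact directly. Theorem 2 transfers to a clean system whatever phases the Edwards–Anderson model has, but does not decide what they are. Theorem 4 is unconditional.

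Some related work should be mentioned. Disorder can be stored in conserved ancillas [8], but their distribution is then set by the preparation, not by equilibrium. Simulation theorems for tilings [9,10] prescribe which patterns may occur on a hyperplane, whereas we need their frequencies. Deterministic systems with non-trivial overlap distributions [11], and with no limiting state as $T\to0$ [12], are known.

Our rules use Kari's arithmetic tiles [13] to drive a skew product of the kind studied by Furstenberg and Veech [14,15]. We analyze it by comparing nearby orbits, in the manner of Ratner [16]. The three-dimensional model uses Mozes' theorem [17] to embed a Migdal–Kadanoff lattice. Spin glass order and chaos on such lattices are familiar [18,19], and rigorous results on the order include [20,21]. We prove the version we need.

Sec. 2 defines the model and sec. 3 shows that it generates randomness. Sec. 4 treats the free-energy and the Gibbs states, and sec. 5 the two necessary conditions. Sec. 6 studies the three-dimensional model, and sec. 7 concludes. The appendix analyzes a recursion used in sec. 6.

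## 2 Vectorial spin model

### 2.1 Generic model

Each $x\in\mathbb Z^d$ carries a vectorial spin $(S_x^\mu)_\mu$, with components in a finite set, and couplings $X_x^\mu\in\mathbb Z_r$, where $r\ge2$. We view $z=(x,\mu)$ as a site of $\mathbb Z^{d+1}$ and call $(X^\mu,S^\mu)$ the layer $\mu$. The Hamiltonian is
$$
H=\sum_\mu\sum_x h(\tau_xX^\mu,\tau_xS^\mu), \tag{1}
$$
where $\tau_x$ is the translation by $x$ and $h$ is any real function of finitely many coordinates. The $\pm J$ Edwards–Anderson model is obtained with $r=2^d$, by letting $X_x$ encode the signs of the $d$ forward bonds at $x$.

Let $Z_L(X)$ be the partition function of one layer in a cube of $N=L^d$ sites with free boundary. We compare two models.

- **Disordered model.** The couplings are independent, uniform and quenched. We write $\mathbb E$ for their average and put
$$
-\beta f_{\rm q}=\lim_{L\to\infty}N^{-1}\,\mathbb E\ln Z_L(X).
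$$
- **Disorder-free model.** The coupling $X_z$ is part of a thermal variable $\omega_z$, subject to the rules below. In a box of $N\times M$ sites,
$$
Z_{L,M}=\sum_{\omega}\prod_{\mu=1}^M Z_L(X^\mu). \tag{2}
$$
The sum runs over all $\omega$ which obey every rule that fits in the box.

### 2.2 Hardcore rules

Choose distinct odd primes $p_0,\dots,p_d$. Define integers $k_i$ by $\lambda_i=p_i2^{-k_i}\in(1,2)$, and put $\alpha_i=\log_2\lambda_i$. By unique factorization, $1,\alpha_0,\dots,\alpha_d$ are linearly independent over $\mathbb Q$.

Let $e_1,\dots,e_d$ be the unit vectors within a layer, and $e$ the unit vector in the $\mu$ direction. Put
$$
n_0(z)=\mu,\quad v_0=e_1,\qquad\quad n_i(z)=x_i+\mu,\quad v_i=e_i-e\quad(1\le i\le d).
$$
Thus $n_i(e)=1$ and $n_i(v_i)=0$.

Besides $X_z$, the variable $\omega_z$ contains three entries for each $i=0,\dots,d$:

- a bit $t_i(z)\in\{0,1\}$;
- a digit $a_i(z)\in\{1,2\}$;
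- a carry $c_i(z)\in2^{-k_i-1}\mathbb Z\cap[-2,2]$.

The rules are
$$
t_i(z')=t_i(z)\qquad\text{if }|z'-z|_\infty=1\text{ and }n_i(z'-z)=0, \tag{3}
$$
$$
\lambda_i2^{-t_i(z)}a_i(z)-a_i(z+e)=c_i(z+v_i)-c_i(z), \tag{4}
$$
$$
X_{z+e}=X_z+t_0(z)\,t_1(z)\cdots t_d(z)\pmod r. \tag{5}
$$
They are translation invariant, have range one, and do not involve $h$ or $\beta$. We call a configuration on $\mathbb Z^{d+1}$ which obeys them a *background*, and denote the compact set of backgrounds by $\Omega$.

## 3 Self-generated randomness

**Theorem 1.** The set $\Omega$ is not empty. For every function $\phi$ of finitely many couplings of a layer,
$$
\lim_{M\to\infty}\ \sup_{\omega\in\Omega}\Big|\frac1M\sum_{\mu=1}^M\phi(X^\mu)-\mathbb E\phi\Big|=0. \tag{6}
$$

One layer can be chosen arbitrarily, for example purely ferromagnetic. The theorem says that no such choice biases the layers as a whole.

### 3.1 The bits follow irrational rotations

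Let $I_i$ be the indicator of the arc $[1-\alpha_i,1)$ of $\mathbb T=\mathbb R/\mathbb Z$. We fix $i$ and drop it from the notation in this subsection.

We first solve the rules. Put $t(n)=I(n\alpha)$ and $y_n=2^{\{n\alpha\}}\in[1,2)$, where braces denote the fractional part. Then $y_{n+1}=\lambda2^{-t(n)}y_n$. At a site $z$ let $n=n_i(z)$, and let $j=x_i$, or $j=x_1$ if $i=0$. Set
$$
t=t(n),\qquad a=\lfloor(j+1)y_n\rfloor-\lfloor jy_n\rfloor,\qquad c=\lambda2^{-t(n)}\lfloor jy_n\rfloor-\lfloor jy_{n+1}\rfloor .
$$
Then $a\in\{1,2\}$ and $c\in(-2,1)$, and Eqs. (3) and (4) hold. Eq. (5) can be solved starting from any $X^0$. Hence $\Omega\ne\emptyset$.

Now take any background. By Eq. (3), the bit is a function $t(n)$ of $n=n_i(z)$. Average the digits over the sites $ne+jv$ with $0\le j<\ell$. Along a subsequence $\ell\to\infty$ these averages converge for all $n$, to numbers $2^{u_n}$ with $u_n\in[0,1]$. The carries in Eq. (4) telescope, so
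$$
u_{n+1}=u_n+\alpha-t(n).
$$
Since $\alpha$ is irrational, $\inf_{n\ge0}u_n=0$. Therefore
$$
u_0=\sup_{n\ge0}\Big(\sum_{0\le m<n}t(m)-n\alpha\Big),
$$
which is a Borel function of the background. Put $\theta=u_0\bmod1$. Unless $\theta\in\alpha\mathbb Z$ modulo one,
$$
t(n)=I(\theta+n\alpha)\quad\text{for all }n. \tag{7}
$$
Translation by $e$ replaces $\theta$ by $\theta+\alpha$.

### 3.2 No combination of couplings locks to the rotations

From now on $\theta=(\theta_0,\theta')\in\mathbb T\times\mathbb T^d$, $\alpha=(\alpha_0,\alpha')$, and $\zeta=e^{2\pi\mathrm i/r}$. For a finitely supported, non-zero $k:\mathbb Z^d\to\mathbb Z_r$, define
$$
f(\theta')=\sum_xk_x\prod_{i=1}^dI_i(\theta_i+x_i\alpha_i)\pmod r .
$$

**Lemma 1.** If a bounded measurable function $g$ on $\mathbb T^{d+1}$ satisfies
$$
g(\theta+\alpha)=\zeta^{I_0(\theta_0)f(\theta')}g(\theta)\quad\text{a.e.}, \tag{8}
$$
then $g=0$ a.e.

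*Proof.* We first show that $f$ is not constant. The function $I_1(\cdot+n\alpha_1)$ jumps only at $-n\alpha_1$ and $-(n+1)\alpha_1$. Let $n$ be the largest first coordinate in the support of $k$. The jump of $f$ across $\theta_1=-(n+1)\alpha_1$ is then
$$
\sum_{x:\,x_1=n}k_x\prod_{i\ge2}I_i(\theta_i+x_i\alpha_i).
$$
Repeating this in the other coordinates leaves a single non-zero $k_x$. So the step function $f$ is not a.e. constant. Rotation by $\alpha'$ is ergodic, and hence
$$
\kappa=\int\big|\zeta^{f(\theta')}-\zeta^{f(\theta'+\alpha')}\big|\,d\theta'>0 .
$$

Suppose $g\ne0$. By ergodicity $|g|$ is constant, and we may take $|g|=1$. Let $q$ be a large continued fraction denominator of $\alpha_0$, and let $\delta=1/(2q)$. For $0<j<q$, the distance from $j\alpha_0$ to $\mathbb Z$ exceeds $\delta$. Put
$$
G(\theta)=g(\theta_0+\delta,\theta')/g(\theta).
$$
Translation is continuous in $L^1$, so $\|G-1\|_1\to0$ as $q\to\infty$.

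Let $A=[-\alpha_0-\delta,-\alpha_0)\times\mathbb T^d$. By Eq. (8), the ratio $G(\theta+\alpha)/G(\theta)$ equals $\zeta^{f(\theta')}$ on $A$, equals $\zeta^{-f(\theta')}$ on $A+\alpha$, and equals $1$ elsewhere.

With $\ell=\lfloor(q-3)/2\rfloor$, the sets $A+j\alpha$ for $-\ell\le j\le\ell+2$ are disjoint. So for a.e. $\theta\in A$ and all $0\le j\le\ell$,
$$
G(\theta-j\alpha)=G(\theta),\qquad G(\theta+(2+j)\alpha)=\zeta^{f(\theta')-f(\theta'+\alpha')}G(\theta).
$$
The triangle inequality gives $\|G-1\|_1\ge(\ell+1)\delta\kappa$. The right side tends to $\kappa/4$, a contradiction. ∎

### 3.3 Proof of Theorem 1

By Fourier expansion it suffices to treat $\phi(X)=\zeta^{\sum_xk_xX_x}$ with $k\neq0$. For this function $\mathbb E\phi=0$.

Suppose Eq. (6) fails. A weak limit of the offending orbit averages is a probability measure $\nu$ on $\Omega$, invariant under $\tau_e$, with $\nu(\phi(X^0))\ne0$. Under $\nu$ the law of $\theta$ is invariant under rotation by $\alpha$, so it is Lebesgue measure. In particular Eq. (7) holds almost surely, and Eq. (5) gives
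$$
\phi(X^1)=\zeta^{I_0(\theta_0)f(\theta')}\phi(X^0).
$$
Hence the conditional expectation $g(\theta)=\nu(\phi(X^0)\mid\theta)$ satisfies Eq. (8). By Lemma 1 it vanishes, a contradiction. ∎

## 4 Connection to the standard disordered models

Let $V(\omega)$ count the rules violated by a configuration in the box. The softcore partition function $Z^\epsilon_{L,M}$ is defined as in Eq. (2), but summing over all $\omega$ with weight $e^{-\epsilon V(\omega)}$. Put
$$
s(\epsilon)=\lim_{L,M\to\infty}\frac1{NM}\ln\sum_\omega e^{-\epsilon V(\omega)}\qquad(0\le\epsilon\le\infty).
$$
By subadditivity this limit exists and is an infimum over boxes. So as $\epsilon\to\infty$, $s(\epsilon)$ decreases to the hardcore entropy $s_0=s(\infty)$, which does not depend on $h$ or $\beta$.

A *quenched state* is a translation-invariant law of one layer $(X,S)$ in which $X$ is i.i.d. uniform and, given $X$, the spins follow a Gibbs state for these couplings. These are the translation-covariant states of Aizenman and Wehr [22].

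**Theorem 2.** For every $h$ as in sec. 2.1 and every $\beta\ge0$, the following hold.

(a) As $L,M\to\infty$ in any manner,
$$
\frac1{NM}\ln Z_{L,M}\to s_0-\beta f_{\rm q}.
$$

(b) The softcore model has the same limit when $\epsilon\to\infty$ after $L,M\to\infty$.

(c) In every translation-invariant Gibbs state of the hardcore model, the law of a layer is a quenched state. Every quenched state arises in this way.

### 4.1 Free-energy

We claim that for each $\eta>0$ there is $C_\eta$ such that, for large $L,M$ and all configurations in the box,
$$
\Big|\sum_{\mu=1}^M\ln Z_L(X^\mu)+NM\beta f_{\rm q}\Big|\le\eta NM+C_\eta V(\omega). \tag{9}
$$

Cutting a layer into cubes of side $\ell$ changes $\ln Z_L$ by $O(N/\ell)+o(N)$, uniformly in the couplings. Choose $\ell$ so that this error is below $\eta N/4$, and so that $\phi=\ell^{-d}\ln Z_\ell$ has mean within $\eta/4$ of $-\beta f_{\rm q}$. Next choose $M_0$ so that the supremum in Eq. (6) is below $\eta/4$ at $M=M_0$. Divide the box into cells of $\ell^d\times M_0$ sites.

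By compactness there is $R$ with the following property. If a configuration obeys all rules within distance $R$ of a cell, then it agrees on that cell with some background. Eq. (6) applies to all such cells. The remaining cells are near a violated rule or near the boundary. Their number is $O(V)+o(NM)$, and each contributes a bounded error. This proves Eq. (9).

Taking $V=0$ gives (a). For $\epsilon>C_\eta$, the limit of $(NM)^{-1}\ln Z^\epsilon_{L,M}$ lies between $s_0-\beta f_{\rm q}$ and $s(\epsilon-C_\eta)-\beta f_{\rm q}+\eta$. This gives (b).

### 4.2 Gibbs states

In a translation-invariant state, $X^0$ is i.i.d. uniform by Theorem 1. In a Gibbs state, the conditional law of $S^0$ given the background is a Gibbs state for $X^0$. Mixtures of Gibbs states are Gibbs states, so the same is true given only $X^0$. This proves the first part of (c).

Conversely, let $\pi$ be a quenched state. Draw the background from a translation-invariant Gibbs state of the rules alone. Such a state is obtained as a limit of uniform measures in boxes, averaged over translations. Then draw the $S^\mu$ independently from $\pi(\cdot\mid X^\mu)$. The result is translation invariant, and its layers have law $\pi$.

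By Eqs. (3) and (5), the background outside a finite set determines all the bits and couplings inside it. Given everything outside that set, the background and the spins inside are therefore independent. The former is uniform over the allowed fillings, and the latter has the Boltzmann law. These are the Gibbs conditions. ∎

### 4.3 Examples

**Edwards–Anderson model.** The disorder-free model on $\mathbb Z^4$ has exactly the thermodynamic singularities of the $\pm J$ model on $\mathbb Z^3$, in any uniform field. The same holds for coupled real replicas sharing the background, since they are again of the form (1).

**Griffiths singularities.** Consider the Ising ferromagnet on $\mathbb Z^2$ with sites occupied with probability $1/4$. Its quenched free-energy is non-analytic in the field, at zero field, at every temperature below the critical temperature of the pure model [23]. By Theorem 2, a translation-invariant finite-range hardcore model on $\mathbb Z^3$ has the same singularities.

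**Sherrington–Kirkpatrick model.** Take $d=r=2$ and
$$
H=-n^{-1/2}\sum_{\mu=1}^M\ \sum_{1\le i<j\le n}(-1)^{X^\mu_{(i,j)}}S_i^\mu S_j^\mu .
$$
By Theorem 1, as $M\to\infty$ the free-energy per component converges, uniformly over backgrounds, to the quenched free-energy with $\pm1$ couplings. Letting $n\to\infty$ afterwards gives the Parisi formula [24,25]. No crystalline sector has to be excluded.

## 5 Necessity of the hardcore and of the extra dimension

Consider any translation-invariant system on $\mathbb Z^D$, $D\ge d$, with finitely many states per site and finite-range interactions. Hardcore constraints are allowed. Let $X_z\in\mathbb Z_r$ be a function of the state at $z$.

For a function $\phi$ of finitely many couplings in the layer $\mathbb Z^d\times\{0\}$, let $P(\phi)$ be the pressure after adding $\sum_z\phi\circ\tau_z$ to the logarithm of the Boltzmann weight. When $h$ does not depend on the spins, Theorem 2(a) says that our system satisfies
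$$
P(g\phi)=P(0)+g\,\mathbb E\phi. \tag{10}
$$

**Theorem 3.** Suppose that for each such $\phi$, Eq. (10) holds for all sufficiently small $|g|$. Then the system has hardcore constraints, and $D\ge d+1$.

*Proof.* We use the Lanford–Ruelle theorem [26, Theorem 4.2]: for finite-range interactions and constraints, every invariant measure which attains the supremum in the variational principle is a Gibbs state.

Let $\nu$ be such a measure at $g=0$. Then $P(g\phi)\ge P(0)+g\nu(\phi)$ for both signs of $g$. By Eq. (10), $\nu(\phi)=\mathbb E\phi$, and $\nu$ also attains the supremum for small $g\ne0$. So the layers are i.i.d. uniform under $\nu$, and $\nu$ is a Gibbs state for both interactions.

Comparing the two Gibbs conditions gives a conservation law. For each finite $\Delta$ and almost every configuration outside $\Delta$, all allowed fillings of $\Delta$ give the same value to the sum of those translates of $\phi$ which meet $\Delta$. This holds simultaneously for the indicators of all finite patterns in a layer.

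Without hardcore constraints every filling is allowed. Taking $\Delta=\{0\}$ and $\phi=\mathbf 1\{X_0=0\}$ gives a contradiction.

Now suppose $D=d$. Let $X$ come from a sample of $\nu$, and $X'$ from another allowed filling of $\Delta$. Take a large cube $B\supset\Delta$. By the conservation law, the pattern $X|_B$ occurs in $X'$ on some translate $z+B$ which meets $\Delta$.

If $z\ne0$, this forces $X_{x+z}=X_x$ for all $x\in B$ with $x+z\notin\Delta$. That event has probability at most $r^{|\Delta|-|B|}$, and there are at most $|\Delta||B|$ choices of $z$. Letting $B$ grow, we find $X'=X$ almost surely.

So $X|_\Delta$ is determined by the states in a shell of fixed width around $\Delta$. For a large cube $\Delta$ this is impossible, because the entropy $|\Delta|\ln r$ exceeds that of the shell. ∎

## 6 Spin glass transition in three dimensions

### 6.1 Model

Take $d=2$, $r=4$ and Ising spins. Identify the four values of $X_x^\mu$ with $J_x^\mu\in\{\pm1,\pm2\}$, and put
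$$
H=-\sum_{x,\mu}J_x^\mu S_x^\mu S_{x+e_1}^\mu . \tag{11}
$$

Fix an integer $b\ge2$. Consider the substitution which replaces a letter $w\in\{0,1\}$ by a rectangle of width $2$ and height $b$. Its left column is $(w,0,\dots,0)$ from bottom to top, and its right column consists of ones.

Mozes' theorem [17] applies to any deterministic substitution by rectangles of a fixed size with both sides at least two. It provides a finite set of Wang tiles, each carrying a letter. Their tilings display exactly the letter configurations whose finite patterns all occur in iterated images of a letter.

We add such a tile to $\omega_z$. Tiles must match within a layer and be equal in adjacent layers. The word *background* now includes this tiling. Writing $w_x$ for the letter at $x$, we impose one last rule:
$$
S_x^\mu=S_{x-e_2}^\mu\quad\text{whenever }w_x=0. \tag{12}
$$
It ties the spins into vertical rods. The resulting model on $\mathbb Z^3$ is translation invariant, with finitely many states per site and range one.

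Fix a background. Let $\langle\cdot\rangle$ and $\langle\cdot\rangle'$ be Gibbs states of the spins in this background, at inverse temperatures $\beta$ and $\beta'$. With $R_n=[0,2^n)\times[0,b^n)$, the mean square overlap within a layer is
$$
\Gamma_{n,M}=\frac1{M|R_n|^2}\sum_{\mu=1}^M\sum_{x,y\in R_n}\langle S_x^\mu S_y^\mu\rangle\langle S_x^\mu S_y^\mu\rangle' .
$$

**Theorem 4.** For every sufficiently large $b$, the following hold for every background and all such Gibbs states.

(a) *Paramagnet.* If $\beta=\beta'<1/(2\sqrt b)$, then $\lim_n\limsup_M\Gamma_{n,M}=0$.

(b) *Spin glass order.* If $\beta=\beta'\ge1$ and the two states coincide, then $\liminf_M\Gamma_{n,M}\ge1/(400b^2)$ for all $n\ge2$.

(c) *Temperature chaos.* If $\beta,\beta'\ge1$ and $\beta\neq\beta'$, then $\lim_n\limsup_M\Gamma_{n,M}=0$.

(d) *No magnetic Bragg peaks.* For every $\beta$ and all complex numbers $\xi_x$ with $|\xi_x|\le1$,
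$$
\lim_n\limsup_M\frac1M\sum_{\mu=1}^M\Big\langle\Big|\frac1{|R_n|}\sum_{x\in R_n}\xi_xS_x^\mu\Big|^2\Big\rangle=0 .
$$

Moreover, in every translation-invariant Gibbs state of the whole model, the Edwards–Anderson parameter vanishes for $\beta<1/(2\sqrt b)$ and is positive for $\beta\ge1$.

By (c), the frozen patterns at two different low temperatures are uncorrelated. So the order is not that of a ferromagnet in disguise.

### 6.2 Blocks and effective couplings

An *$n$-block* is the $n$-fold image of a letter. It has width $2^n$ and height $b^n$. For each $n$, the pigeonhole principle shows that some translate of the grid $2^n\mathbb Z\times b^n\mathbb Z$ cuts the letter configuration into $n$-blocks.

Number the columns of a block from $0$. By induction, column $0$ has zeros above its bottom site. A column $j>0$ which is divisible by $2^v$ but not by $2^{v+1}$ has ones exactly at the heights divisible by $b^v$.

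So the spins of column $0$ are tied together, and likewise those of column $0$ in the next block to the right. We call these two spins the *poles* of the block. The other spins of the block interact with the exterior only through the poles.

An $(n+1)$-block consists of $b$ rows. Each row has two $n$-blocks in series, joined by a *middle rod of level $n$*. Summing over the interior spins of an $n$-block leaves a coupling $K_n$ between its poles, with $K_0=\beta J$ and
$$
K_{n+1}=\sum_{i=1}^bF\big(K_n^{i,1},K_n^{i,2}\big),\qquad F(u,v)=\frac12\ln\frac{\cosh(u+v)}{\cosh(u-v)} . \tag{13}
$$

We bound thermal averages in a block by their extremes over the values of the poles. These extremes are functions of finitely many couplings, and the blocks are the same in all layers. By Theorem 1, their averages over $\mu$ converge to $\mathbb E$-averages. We may therefore take the $J$'s to be independent and uniform.

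Let $K_n,K_n'$ be computed from the same $J$'s at $\beta,\beta'$. Put $T_n=1/\|K_n\|_2$ and $U_n=T_nK_n$, and define $T_n',U_n'$ likewise. Write $Q(K;y)=\sup_a\mathbb P(a\le K\le a+y)$. The next lemma is proved in the appendix.

**Lemma 2.** For every sufficiently large $b$ and all distinct $\beta,\beta'\ge1$:

(i) $T_n\to0$, and $Q(K_n;1)\le4^{1-n}/100$ for $n\ge1$.

(ii) Every subsequential limit law of $(U_n,U_n')$ has atomless marginals and is invariant under $(u,u')\mapsto(u,-u')$.

### 6.3 The glass phase

Consider a middle rod of level $v\ge1$, with adjacent couplings $K^1_v,K^2_v$, and put $g=\big||K^1_v|-|K^2_v|\big|$. Given the poles of the enclosing $(v+1)$-block, the rod violates the stronger of its two bonds with thermal probability at most $e^{-2g}$.

Given $K_v^2$, the condition $j\le g\le j+1$ confines $K_v^1$ to four unit intervals. Hence $\mathbb Ee^{-2g}\le5Q(K_v;1)$. By Lemma 2(i), these bounds sum over $v\ge1$ to at most $1/15$.

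Let $B$ be a block, and let $m_x$ be the mean of $S_x$ given its poles. Take $x$ in an even column other than column $0$. It lies on a middle rod of level at least one. Consider this rod, together with the middle rod of the row containing it at each higher level in $B$. If none of them violates its stronger bond, then $S_x$ is determined by the poles of $B$. So $|m_x|\ge1-2\sum e^{-2g}$, the sum running over these rods. In column $0$ we have $|m_x|=1$. Therefore
$$
\bar m=\min_{\rm poles}\frac1{|B|}\sum_{x\in B}|m_x|\qquad\text{satisfies}\qquad\mathbb E\bar m\ge\tfrac12\big(1-\tfrac2{15}\big)>0.4 .
$$

The vector $(m_x)$ is an odd function of the two poles, so it lies in a fixed plane. In any Gibbs state, the matrix $\langle S_xS_y\rangle$ dominates the positive semidefinite matrix $\langle m_xm_y\rangle$. The latter has rank at most two and trace at least $|B|\bar m^2$. Thus
$$
|B|^{-2}\sum_{x,y\in B}\langle S_xS_y\rangle^2\ge\tfrac12\bar m^4,\qquad\mathbb E\,\tfrac12\bar m^4>\tfrac1{100}.
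$$
The rectangle $R_n$ contains an $(n-1)$-block, which fills a fraction $1/(2b)$ of it. This proves (b).

### 6.4 The paramagnet and temperature chaos

Let $q_B=|B|^{-1}\sum_{x\in B}S_xS_x'$ be the overlap of two independent replicas. Blocks of any fixed level cover all but a vanishing fraction of $R_n$ as $n\to\infty$. By convexity, (a) and (c) follow once we show that
$$
\mathbb E\max_{\rm poles}\langle q_B^2\rangle\to0\quad\text{as the level of }B\text{ tends to infinity}. \tag{14}
$$
The two replicas have 16 choices of poles, so it suffices to treat one fixed choice.

Fix $k$. Let $B$ have level $m+k$, and let $B_1,\dots,B_{(2b)^k}$ be its $m$-blocks. Their poles are the vertices of a fixed connected graph, whose edge $j$ carries the couplings $(K^j_m,K_m'^j)$. Given the spins at these vertices in both replicas, the $q_{B_j}$ are independent. By spin-flip symmetry their means have the form
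$$
\sum_{u,u'}O^j_{uu'}S_uS'_{u'},
$$
where $u,u'$ run over the poles of $B_j$ and $|O^j_{uu'}|\le1$. The triples $(U_m^j,U_m'^j,O^j)$ are i.i.d. For $i\ne j$,
$$
\mathbb E\langle q_{B_i}q_{B_j}\rangle=\sum_{u,u',v,v'}\mathbb E\big[O^i_{uu'}O^j_{vv'}\langle S_uS_v\rangle\langle S_{u'}S_{v'}\rangle'\big]. \tag{15}
$$

Call $(i,j)$ *separated* if neither pole of $B_i$ is a pole of $B$ or of $B_j$. The $m$-blocks stand in $2^k$ columns, so all but a fraction $5\cdot2^{-k}$ of the pairs are separated. We show that Eq. (15) tends to zero as $m\to\infty$ for each separated pair. Letting $k\to\infty$ then gives Eq. (14).

**Case (a).** We have $|F(u,v)|\le|uv|$, so Eq. (13) gives $\mathbb EK_{m+1}^2\le b(\mathbb EK_m^2)^2$. Since $b\,\mathbb EK_0^2=\frac52b\beta^2<1$, the couplings $K_m$ tend to zero in $L^2$. Hence $\langle S_uS_v\rangle\to0$ in probability.

**Case (c).** Pass to a subsequence along which the triples converge in law. By Lemma 2(ii) the limiting couplings are atomless, so each replica almost surely has a unique ground state on the graph. Since $T_m,T_m'\to0$, the limit of Eq. (15) is the same expression evaluated in these ground states.

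Now reverse the sign of $U'$ on every edge with exactly one endpoint among the poles of $B_i$. Edges $i$ and $j$ are not affected. By Lemma 2(ii), this preserves the joint law of all the couplings together with $O^i$ and $O^j$. In the second ground state it reverses $S_{u'}$ and leaves $S_{v'}$ unchanged. So the limit is zero.

### 6.5 Bragg peaks and the order parameter

Take an $m$-block $B$ with fixed poles, and sites $x,y$ in different columns. One of them lies on an interior rod which does not contain the other. Reversing this rod and the signs of all its bonds shows that $\mathbb E\langle S_xS_y\rangle=0$. Therefore
$$
\mathbb E\max_{\rm poles}\Big\langle\Big||B|^{-1}\sum_{x\in B}\xi_xS_x\Big|^2\Big\rangle\le4\cdot2^{-m}.
$$
Covering $R_n$ by blocks as before gives (d).

Finally, take a translation-invariant Gibbs state of the whole model. Condition on the background and decompose the law of the spins into pure states $\langle\cdot\rangle$. An overline denotes the average over backgrounds and pure states, so that $q_{\rm EA}=\overline{\langle S_0\rangle^2}$.

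Use the same pure state for both replicas. Then $\overline{\Gamma_{n,M}}$ does not depend on $M$, and it is at least $q_{\rm EA}^2$ by Jensen's inequality. So (a) gives $q_{\rm EA}=0$ at high temperature.

Conversely, suppose $q_{\rm EA}=0$. Clustering in pure states gives $\overline{\langle S_0S_y\rangle^2}\to0$ as $|y|\to\infty$, and hence $\overline{\Gamma_{n,M}}\to0$ as $n\to\infty$. For $\beta\ge1$ this contradicts (b), by Fatou's lemma. ∎

## 7 Conclusions

We have shown that quenched disorder in $d$ dimensions is reproduced exactly, in thermal equilibrium, by a translation-invariant finite-range hardcore system in $d+1$ dimensions. The extra direction plays the role of the large number of components in [5]. The equivalence needs neither a tree-like lattice nor a metastable branch. With further hardcore constraints, the construction gives a disorder-free spin glass transition on $\mathbb Z^3$.

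Translation invariance and finite range therefore cannot, by themselves, exclude a spin glass phase. Theorem 3 shows that the exact and universal equivalence is lost with bounded interactions. Whether a chaotic spin glass phase can survive without any hardcore is not settled here.

## A Proof of Lemma 2

Put $F_T(u,v)=TF(u/T,v/T)$ and $F_0(u,v)=\operatorname{sgn}(uv)\min(|u|,|v|)$. The function $F_T$ is odd and 1-Lipschitz in each variable, and
$$
|F_T|\le\min(|u|,|v|),\qquad|F_T-F_{T'}|\le|T-T'| .
$$
The last bound holds because $0\le\partial_T[T\ln2\cosh(y/T)]\le\ln2$. Write
$$
\rho_n=\mathbb EU_nU_n',\qquad\delta_n=\|U_n-U_n'\|_2=\sqrt{2-2\rho_n},\qquad\eta=\tfrac1{16}.
$$

### A.1 The correlation becomes small

We show that there is a constant $A\ge100$ such that, for large $b$, the following holds for all $n\ge1$.

**(H$_n$)** We have $\delta_n>0$ and $\rho_n\ge-\eta$. The pair $(U_n,U_n')$ is $b^{-1/2}$ times a sum of $b$ independent copies of a symmetric pair $(Y,Y')$, and
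$$
\|Y\|_4,\|Y'\|_4\le A,\qquad\|Y-Y'\|_4\le A\delta_n,\qquad T_n,T_n'\le\frac A{\sqrt b},\qquad|T_n-T_n'|\le\frac{A\delta_n}{\sqrt b}.
$$

*The case $n=1$.* Let $T=1/\beta$ and $T'=1/\beta'$. Here $Y$ is $F_T(J_1,J_2)$ normalized in $L^2$. It is defined on 16 equally likely points, where $\|\cdot\|_4\le2\|\cdot\|_2$. Clearly $\rho_1\ge0$. Also $\sqrt b\,T_1=T/\|F_T(J_1,J_2)\|_2$ is Lipschitz on $[0,1]$. So it suffices to show that $\delta_1\ge c|T-T'|$ for an absolute constant $c>0$.

For this, consider the ratio of two values of $Y$,
$$
R(T)=\frac{F_T(2,2)}{F_T(1,1)}=\frac{\ln\cosh(4/T)}{\ln\cosh(2/T)} .
$$
We have $|R(T)-R(T')|\le C\delta_1$. The function $R$ is $C^1$ on $[0,1]$, with $R'(0)=\frac12\ln2$. Moreover $R'>0$ on $(0,1]$, because $y\tanh y/\ln\cosh y$ has negative derivative for $y\ge2$. Indeed, in that range
$$
\frac{y\ln\cosh y}{\cosh^2y}\le\frac{y^2}{\cosh^2y}<0.3<\tanh y\,(y\tanh y-\ln\cosh y).
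$$
This gives (H$_1$) with $A$ independent of $b$.

*The induction step.* Assume (H$_n$). Take two independent copies $(U^j,U'^j)$ of $(U_n,U_n')$, and put
$$
D^j=\frac{U'^j-U^j}{\delta_n},\qquad W=F_{T_n}(U^1,U^2),\qquad W'=F_{T_n'}(U'^1,U'^2).
$$
The pair $(Y,Y')$ at the next level is $(W/\|W\|_2,\,W'/\|W'\|_2)$.

The fourth moments of $U^j,U'^j,D^j$ are at most $3+A^4/b$. So for large $b$,
$$
\|W\|_4,\|W'\|_4\le2,\qquad\|W-W'\|_4\le5\delta_n. \tag{16}
$$
We claim that for large $b$, uniformly over all data satisfying (H$_n$),
$$
\|W\|_2,\|W'\|_2\ge\tfrac12,\qquad\rho_{n+1}\ge-\eta,\qquad1-\rho_{n+1}\ge(1-\tfrac\eta4)(1-\rho_n^2). \tag{17}
$$

It suffices to check this along any sequence of such data with $b\to\infty$ and $\rho_n\to\rho$. By the central limit theorem, $(U^j,D^j)$ converges to a Gaussian pair. Second moments pass to the limit, since fourth moments are bounded. Let $G$ be a standard Gaussian vector in $\mathbb R^2$. Then $\|W\|_2^2$ and $\|W'\|_2^2$ tend to $\mathbb EF_0(G)^2=1-2/\pi>\frac14$. There are two cases.

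- If $\rho<1$, then $\rho_{n+1}$ tends to the correlation of $F_0$ evaluated at two $\rho$-correlated copies of $G$. Since $F_0$ is odd in each variable, its Hermite expansion has only even degrees, all at least two. So the limit lies in $[0,\rho^2]$.
- If $\rho=1$, then $\mathbb EU^jD^j=-\delta_n/2\to0$. Also $\nabla F_T\to\nabla F_0$ as $T\to0$, locally uniformly off the lines $|u|=|v|$. Hence $(W,(W'-W)/\delta_n)$ converges in law to $(F_0(G),\nabla F_0(G)\cdot\tilde G)$, where $\tilde G$ is an independent copy of $G$. The second entry has variance one and is uncorrelated with the first. So $\delta_{n+1}^2/\delta_n^2\to(1-2/\pi)^{-1}>2$.

In both cases Eq. (17) follows.

Eq. (17) implies $\delta_{n+1}\ge\delta_n/2$. Together with Eq. (16), it shows that the new pair satisfies
$$
\|Y\|_4,\|Y'\|_4\le4,\qquad\|Y-Y'\|_4\le50\delta_n\le100\delta_{n+1}.
$$
Finally $T_{n+1}=T_n/(\sqrt b\,\|W\|_2)$, so
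$$
\frac{T_n}{\sqrt b}\le T_{n+1}\le\frac{2T_n}{\sqrt b},\qquad|T_{n+1}-T_{n+1}'|\le\frac{22A\delta_n}{b}. \tag{18}
$$
This proves (H$_{n+1}$) for large $b$. It also shows that $T_n\to0$.

By Eq. (17), while $\rho_n>\eta$ the quantity $1-\rho_n$ grows by a factor of at least $1+\eta/2$ at each step. Once $|\rho_n|\le\eta$, we also have $|\rho_{n+1}|\le\eta$. Hence $|\rho_n|\le\eta$ for all large $n$.

### A.2 The signs decouple

For $y>0$ let $\sigma_y(u)=\operatorname{sgn}(u)\mathbf 1\{|u|>y\}$. For a symmetric pair define
$$
C(y,y')=\mathbb E\,\sigma_y(U)\sigma_{y'}(U'),\qquad\Delta(U,U')=\int_0^\infty\!\!\int_0^\infty|C|\,dy\,dy'\le\mathbb E|UU'| .
$$
By symmetry, $2\Delta$ is the $L^1(\mathbb R^2)$ distance between the distribution functions of $(U,U')$ and $(U,-U')$.

Convolution with a probability measure does not increase this distance. So summing $b$ copies multiplies it by at most $b$, and rescaling both coordinates by $b^{-1/2}$ divides it by $b$. With Eq. (17),
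$$
\Delta(U_{n+1},U_{n+1}')\le4\,\Delta(W,W').
$$

Since $\int_0^\infty|\sigma_y(u)-\sigma_y(v)|\,dy=|u-v|$, replacing $F_{T_n}$ and $F_{T_n'}$ by $F_0$ changes $\Delta(W,W')$ by at most $T_n+T_n'$. Next, $\sigma_y(F_0(u,v))=\sigma_y(u)\sigma_y(v)$, so applying $F_0$ replaces the function $C$ of $(U_n,U_n')$ by $C^2$.

For a Gaussian pair with correlation $\rho$ one has $|C|\le|\rho|$. By (H$_n$) and the central limit theorem, for large $b$ we get $\sup|C|\le2\eta=\frac18$ whenever $|\rho_n|\le\eta$. Thus for all large $n$,
$$
\Delta(U_{n+1},U_{n+1}')\le\tfrac12\Delta(U_n,U_n')+4(T_n+T_n').
$$
So $\Delta(U_n,U_n')\to0$, which gives the invariance in (ii).

### A.3 Anti-concentration

We use Kesten's inequality [27]. If $Y_1,\dots,Y_b$ are i.i.d. and $Q(Y_1;y)\le\frac12$, then
$$
Q(Y_1+\dots+Y_b;y)\le C_0\,b^{-1/2}Q(Y_1;y)
$$
with an absolute constant $C_0$.

The value $F(u,v)$ is within distance $1$ of one of $\pm u,\pm v$. So $Q(F(K_n^1,K_n^2);y)\le12\,Q(K_n;y)$ for $y\ge1$. For large $b$ it follows that
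$$
y\ge1,\quad Q(K_n;y)\le\tfrac1{100}\qquad\Longrightarrow\qquad Q(K_{n+1};y)\le\tfrac14Q(K_n;y). \tag{19}
$$

By (H$_n$) and the central limit theorem, for large $b$ we have $T_n\le\frac1{100}$ and $Q(U_n;\frac1{100})\le\frac1{100}$ for all $n\ge1$. In particular $Q(K_1;1)\le\frac1{100}$, and Eq. (19) gives (i).

Finally, iterate Eq. (19) from level $n$ with $y=1/(100T_n)$. By Eq. (18),
$$
Q\big(U_{n+j};\,b^{-j/2}/100\big)\le4^{-j}\qquad\text{for all }n,j\ge1 .
$$
The same holds for $U'$. Hence all limit laws have atomless marginals. ∎
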